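# How many features does maximum-entropy off-policy evaluation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazić et al. (2020) evaluate a policy under nonlinear rewards by replacing its stationary distribution with the maximum-entropy distribution that satisfies feature-matching constraints. We determine how far better features can improve this method. For linear MDPs of large dimension $m$ and accuracy $\varepsilon\le m^{-2}$, the worst-case number of features needed to handle all policies and bounded rewards is $(1/\varepsilon)^{\Theta(\sqrt m)}$. With any polynomial number of features, the error stays bounded away from zero as $m$ grows. The lower bound holds with unlimited data, constant mixing time, and features chosen with full knowledge of the dynamics. In KL divergence it also holds for every prior. The matching upper bound comes from a low-rank approximation of the entrywise logarithm of a positive low-rank matrix.

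## 1 Introduction

Off-policy evaluation (OPE) asks for the value of one policy given data produced by another. In an average-reward Markov decision process (MDP), this value is an expectation under the policy's stationary distribution. A good estimate of that distribution therefore evaluates every reward function at once.

Lazić et al. (2020) estimate it by maximizing entropy subject to stationarity of the feature expectations. The result is a member of an exponential family. Their analysis concerns rewards that are linear in the features, for which all feasible distributions give the same value. The entropy objective matters only for nonlinear rewards, and there the evidence is mainly experimental. They mention several extensions: learned representations, kernels, and priors other than the uniform distribution.

We ask how much these extensions can achieve. We give the method the true dynamics of an $m$-dimensional linear MDP and the best $k$ features for those dynamics. As in the original method, the same features must serve all target policies and rewards. The stationary distributions of such an MDP form a linear family with at most $m$ parameters, so one might expect a polynomial number of features to be enough.

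This is false. At a small fixed accuracy $\varepsilon$, at least $m^{\Omega(\varepsilon^{-0.3})}$ features are needed. For $\varepsilon\le m^{-2}$, at least $(1/\varepsilon)^{\Omega(\sqrt m)}$ are needed. The hard MDPs satisfy the mixing and excitation assumptions of Lazić et al. with polynomially bounded constants.

We also show that the exponent $\sqrt m$ is correct. State aggregation and polynomial expansions give $(1/\varepsilon)^{O(m)}$ features in this range. We construct $(1/\varepsilon)^{O(\sqrt m)}$ features that suffice, regardless of the numbers of states and actions.

## 2 Preliminaries

**Problem definition.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and $P(s'|s,a)$ is the transition kernel. All MDPs are ergodic: the state transition matrix $P_\pi$ of each stationary policy $\pi$ is irreducible. Its stationary distribution $\mu_\pi$ is then unique and positive. Write $h(s,\pi)=\sum_a\pi(a|s)h(s,a)$ and $\mu(v)=\sum_s\mu(s)v(s)$. The average reward is $J_\pi=\mu_\pi(r(\cdot,\pi))$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

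**Linear MDPs.** An MDP is *linear of dimension $m$* (Jin et al., 2020) if there are maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^m$ and $\xi:\mathcal S\to\mathbb R^{m+1}$ with

$$P(s'|s,a)=\overline\phi(s,a)^\top\xi(s'),\qquad \overline\phi=(\phi,1).\tag{1}$$

Lazić et al. assume that, under each policy, the expected next feature vector is affine in the current one. Equation (1) implies this for $\phi$ and for every feature map extending $\phi$. Our lower bound thus applies to their model. Our upper bound uses (1) itself.

**Mixing and excitation.** Their analysis makes three further assumptions, for a behavior policy $\beta$ and a target policy $\pi$.

- **A1.** One step of the state-action chain of $\beta$ multiplies the $\ell_1$ distance to stationarity by at most $e^{-1/\kappa}$.
- **A2.** The coordinates of $\overline\phi$ are linearly independent, and $\|\overline\phi\|_2\le C_\Phi$.
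- **A3.** The stationary means of $\overline\phi\,\overline\phi^\top$ under $\beta$ and $\pi$ have least eigenvalues at least $\sigma$ and $\sigma_\pi$, respectively.

## 3 Off-policy evaluation with optimal features

### 3.1 The maximum-entropy estimator with exact dynamics

Fix any feature map $f:\mathcal S\times\mathcal A\to\mathbb R^k$ and any positive prior distribution $q$ on $\mathcal S$. Let $g_\pi=(I-P_\pi)f(\cdot,\pi)$, and define

$$\hat\mu_\pi=\arg\min\{\mathrm{KL}(\mu\|q):\ \mu\in\Delta_{\mathcal S},\ \mu(g_\pi)=0\},\qquad \hat J_\pi=\hat\mu_\pi(r(\cdot,\pi)).\tag{2}$$

For uniform $q$, this is the program of Lazić et al. without sampling error. Its worst-case evaluation error is

$$\mathrm{err}(\pi)=\max_{r:\mathcal S\times\mathcal A\to[0,1]}|J_\pi-\hat J_\pi|=\tfrac12\|\mu_\pi-\hat\mu_\pi\|_1 .$$

Let $V_\pi\subseteq\mathbb R^{\mathcal S}$ be spanned by the constant function and the coordinates of $g_\pi$. The next lemma is proved in Appendix A. Parts (a) and (b) are standard facts about information projections (Csiszár, 1975).

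**Lemma 3.1.**

(a) Among distributions $\tilde\mu$ with $\ln(\tilde\mu/q)\in V_\pi$, the distribution $\hat\mu_\pi$ minimizes $\mathrm{KL}(\mu_\pi\|\tilde\mu)$.

(b) $\mathrm{KL}(\mu_\pi\|\hat\mu_\pi)\le(\mu_\pi-\hat\mu_\pi)\big(\ln(\mu_\pi/q)\big)$.

(c) If (1) holds and $f$ extends $\phi$, then $V_\pi$ is spanned by the constant function and the coordinates of $f(\cdot,\pi)$.

### 3.2 Error analysis

Let $\Lambda(q)=\max_s|\ln(|\mathcal S|q(s))|$, which is zero for the uniform prior.

**Theorem 3.2 (Lower bound).** Let $n\ge16$, let $D\ge2$ be even, and put $m=n(n+1)/2+1$. There are an ergodic linear MDP of dimension $m$, a behavior policy $\beta$, and a finite set of target policies with the following properties.

1. The policy $\beta$ gives every action positive probability, and $\mu_\beta$ is uniform. Assumptions A1–A3 hold with $\kappa=1/\ln2$, $C_\Phi=2\sqrt m$, $\sigma=1/(4m)$ and $\sigma_\pi=1/(40mD^2)$.

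2. For every prior $q$ and every feature map $f$ whose dimension satisfies
$$k+2<c\binom{n+D}{D}^{1/4},$$
some target policy has
$$\mathrm{KL}(\mu_\pi\|\hat\mu_\pi)\ge\frac{c}{D^3},\qquad \mathrm{err}(\pi)\ge\frac{c}{D^3(\ln D+\Lambda(q))}.$$

The proof is in Appendix B. A target policy selects a unit vector $w\in\mathbb R^n$, and the resulting states $x$ have density $\eta+(1-\eta)n\langle w,x\rangle^2$ on the sphere, with $\eta\asymp D^{-2}$. This density is quadratic in $x$. Its logarithm has a narrow dip along the equator of $w$, and no small space of functions resolves that dip for all $w$.

For the upper bound, let $\gamma(z)=e^z-1-z\ge0$. For positive distributions,

$$\mathrm{KL}(\mu\|\tilde\mu)=\mu\big(\gamma(\ln(\tilde\mu/\mu))\big).\tag{3}$$

All operations on matrices below are entrywise.

**Lemma 3.3 (Logarithms of low-rank matrices).** Let $0<\delta\le1/2$, and let $K$ be a matrix of rank at most $d$ with entries in $[\delta,1/\delta]$. For every product probability distribution $\lambda$ on its row and column indices, there is a matrix $H$ of rank at most $\delta^{-C\sqrt d}$ with

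$$\lambda\big(K\,\gamma(H-\ln K)\big)\le9\delta .$$

**Theorem 3.4 (Upper bound).** Fix an ergodic linear MDP of dimension $m\ge1$, a prior $q$, and $\varepsilon\in(0,1]$. There is a feature map extending $\phi$, of dimension at most $(2m/\varepsilon)^{C\sqrt m}$, such that every policy satisfies $\mathrm{KL}(\mu_\pi\|\hat\mu_\pi)\le\varepsilon^2$ and $\mathrm{err}(\pi)\le\varepsilon$.

Both are proved in Appendix C. The main step writes $e^{-K}$ as the mean of a random nonnegative rank-one matrix whose moment of order $1+c/\sqrt d$ is only polynomially large.

Let $k^*(m,\varepsilon)$ be the least $k$ such that every ergodic linear MDP of dimension at most $m$ has $k$ features giving $\sup_\pi\mathrm{err}(\pi)\le\varepsilon$ under the uniform prior.

**Corollary 3.5 (Number of features).** There are absolute constants $m_0$ and $\varepsilon_0>0$ such that

$$\begin{aligned}
(1/\varepsilon)^{c\sqrt m}\le k^*(m,\varepsilon)&\le(1/\varepsilon)^{C\sqrt m}&&\text{if } m\ge m_0,\ \varepsilon\le m^{-2},\\
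k^*(m,\varepsilon)&\ge m^{c\varepsilon^{-0.3}}&&\text{if }\varepsilon\le\varepsilon_0,\ m\ge\varepsilon^{-2}.
\end{aligned}$$

The same bounds hold with KL divergence in place of $\mathrm{err}$, even if the prior is optimized.

*Proof.* Take $n=\lfloor\sqrt m\rfloor$, and let $D$ be the least even integer that is at least $\varepsilon^{-0.3}$. The MDP in Theorem 3.2 has dimension at most $m$, and both of its error bounds exceed $\varepsilon$ when $\varepsilon$ is small.

In the first range $n\le\varepsilon^{-1/4}$, so $\binom{n+D}{D}\ge(D/n)^n\ge\varepsilon^{-n/20}$. Also $2m/\varepsilon\le\varepsilon^{-2}$, so Theorem 3.4 gives the upper bound. In the second range $D\le2m^{0.15}$, so $\binom{n+D}{D}\ge(n/D)^D\ge m^{D/4}$. ∎

**Remark 1.** Lazić et al. use $\hat\mu_\pi\pi/(\hat\mu_\beta\beta)$ as an importance weight on observed rewards. In our example, with the uniform prior, $\hat\mu_\beta=\mu_\beta$. With the weights given by (2), their estimate converges almost surely to $\hat J_\pi$ and inherits the lower bound.

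**Remark 2.** The obstruction comes from the exponential form of the estimate. If $f$ extends $\phi$, then $P_\pi v\in V_\pi$ for every $v$, so $\hat\mu_\pi P_\pi=\mu_\pi$ exactly. One further step of the true dynamics removes the whole error. Likewise, a single reward known in advance can be handled by adding it to the features. Theorem 3.2 concerns features fixed before the policy and reward.

## 4 Related work

**Linear OPE.** Duan and Wang (2020) prove nearly matching statistical bounds for linear rewards in episodic and discounted MDPs. Amortila et al. (2026) analyze least-squares evaluation assuming only that the value function is linear. These results concern sampling error, whereas the error in (2) persists with unlimited data. Huang et al. (2023) use the linearity of occupancy measures under (1) directly.

**Approximation by exponential families.** Barron and Sheu (1991) give rates for smooth log-densities. Rauh (2011) studies the least dimension of a family that approximates the entire simplex. In language modeling, the corresponding limitation is called the softmax bottleneck (Yang et al., 2018). Ganea et al. (2019) relate it to maximum entropy and bound squared logit error through singular values. For KL approximation of a low-dimensional linear family, we know of no published superpolynomial lower bound, and of no published upper bound of the order in Theorem 3.4.

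**Low-rank matrices.** The exponent $\sqrt{\mathrm{rank}}$ is familiar from work on the log-rank conjecture (Lovett, 2016; Rothvoss, 2014; Barak et al., 2017; Hunter et al., 2024). Those results find one large structured submatrix or one useful reweighting. We borrow from this literature the combination of a balanced factorization with Gaussian randomness. Our Gaussian identity is the one behind positive random features (Choromanski et al., 2021), and applying it adaptively follows the idea of stochastic localization (Eldan et al., 2022). The additional ingredient is Lemma C.1, which covers the whole matrix and loses only a constant factor per scale.

**Lower-bound methods.** We use a dual witness of small operator norm, as in Sherstov (2011). Daniely (2017) used the dimensions of spaces of spherical harmonics to obstruct $L_2$ approximation of inner-product functions. KL divergence does not control the $L_2$ error of the logits, so our argument works in $L_1$.

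## 5 Conclusion and future work

At accuracy $\varepsilon\le m^{-2}$, the logarithm of the number of features needed by maximum-entropy OPE is $\Theta(\sqrt m\ln(1/\varepsilon))$. Three questions remain open. At fixed accuracy, our bounds are $m^{\Omega(\varepsilon^{-0.3})}$ and $m^{O(\sqrt m)}$, which do not match. Our example discretizes a continuous action space, and MDPs with few actions may need fewer features. Finally, the features in Theorem 3.4 depend on the dynamics, and we do not show how to learn them.

## Broader impact

This work is theoretical. It shows that fast mixing, well-excited features and an exact dynamics model do not certify a maximum-entropy estimate of a nonlinear reward. Decisions based on such an estimate need separate validation.

## A Proof of Lemma 3.1

The positive distribution $\mu_\pi$ is feasible in (2). Since $z\ln z$ has derivative $-\infty$ at zero, the minimizer is also positive. Lagrange multipliers give $\ln(\hat\mu_\pi/q)\in V_\pi$. By feasibility, $\mu_\pi$ and $\hat\mu_\pi$ give the same mean to every function in $V_\pi$.

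For (a), $\ln(\hat\mu_\pi/\tilde\mu)\in V_\pi$, so

$$\mathrm{KL}(\mu_\pi\|\tilde\mu)-\mathrm{KL}(\mu_\pi\|\hat\mu_\pi)=\mu_\pi\big(\ln(\hat\mu_\pi/\tilde\mu)\big)=\mathrm{KL}(\hat\mu_\pi\|\tilde\mu)\ge0.$$

For (b), the right side equals $(\mu_\pi-\hat\mu_\pi)(\ln(\mu_\pi/\hat\mu_\pi))$. This is the sum of the KL divergences in the two directions.

For (c), let $V$ be the stated span. By (1), the range of $P_\pi$ lies in $V$. Thus $I-P_\pi$ maps $V$ into $\{v\in V:\mu_\pi(v)=0\}$. Its kernel consists of the constants, by irreducibility, so it is onto that subspace. Adding the constants gives $V_\pi=V$. ∎

## B Proof of Theorem 3.2 (lower bound)

### B.1 Preliminaries

Let $w,x$ be independent and uniform on the unit sphere in $\mathbb R^n$. Put

$$G=\sqrt n\langle w,x\rangle,\qquad \rho=e^{-1/D},\qquad \eta=\Big(\frac{1-\rho}{1+\rho}\Big)^2,\qquad K(w,x)=\eta+(1-\eta)G^2 .$$

Also put $N=\binom{n+D}{D}$ and $\Gamma=\ln(1/\eta)$. Since $\eta=\tanh^2(1/(2D))$, we have $4D^2\le1/\eta\le5D^2$.

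The law of $G$ is unchanged by conditioning on either vector. It satisfies $\mathbb EG^2=1$ and $\mathbb EG^4\le3$, and has density $p(g)=p(0)(1-g^2/n)^{(n-3)/2}$. Chebyshev's inequality gives $4p(0)\ge\Pr(|G|\le2)\ge3/4$. Hence $p\ge\frac3{16}e^{-1/2}\ge\frac1{10}$ on $[-1,1]$.

We use two classical facts.

- *Funk–Hecke formula* (Atkinson and Han, 2012, Chapter 2). For bounded $\psi$, the integral operator on $L_2$ of the sphere with kernel $\psi(G)$ acts as a scalar on the spherical harmonics of degree $j$. That scalar is $\mathbb E[\psi(G)Q_j(G)]$ for a polynomial $Q_j$ of degree $j$. These spaces decompose $L_2$ orthogonally, and the $j$th has dimension at least $\binom{n-2+j}{j}$.
- *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Lemma B.1.** There is a function $\psi$ supported on $[-1,1]$ such that

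$$\mathbb E|\psi(G)|\le1,\qquad\|\psi\|_\infty\le5D,\qquad\mathbb E\psi(G)=0,\qquad\mathbb E[\psi(G)\ln K]\ge\tfrac1{61}.$$

The operator $\Psi$ with kernel $\psi(G)$ satisfies $\|\Psi\|^2\le5D^3/N$.

*Proof.* In this proof only, $\pi$ denotes the usual constant. Consider the Fejér kernel

$$F(t)=\frac{\sin^2Dt}{D\sin^2t}=\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)\cos2jt,$$

and define

$$\psi(\sin t)=-\frac{F(t)\cos4Dt}{\pi\,p(\sin t)\cos t},\qquad|t|<\pi/2 .$$

Since $F\ge0$ has mean one, $\mathbb E|\psi(G)|\le1$.

For $|t|\le\pi/4$ we have $F(t)/\cos t\le\sqrt2D$. For $|t|\ge\pi/4$, evenness of $D$ gives $|\sin Dt|\le D\cos t$, so $F(t)/\cos t\le2$. Therefore $\|\psi\|_\infty\le5D$.

For continuous $h$, substitution gives

$$\mathbb E[\psi(G)h(G)]=-\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)\frac1\pi\int_{-\pi/2}^{\pi/2}h(\sin t)\cos\big(2(2D+j)t\big)\,dt.\tag{4}$$

This vanishes for polynomials $h$ of degree at most $2D$. Odd powers vanish by symmetry, and even powers involve only $\cos2lt$ with $l\le D$. So $\Psi$ annihilates all harmonics of degree at most $2D$. Every nonzero eigenvalue therefore has multiplicity at least $\binom{n-2+D}{D}\ge N/D^2$. The squared eigenvalues, counted with multiplicity, sum to $\mathbb E\psi(G)^2\le5D$. This proves the bound on $\|\Psi\|$.

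Finally,

$$\ln\big(\eta+(1-\eta)\sin^2t\big)=\ln\frac{|1-\rho e^{2it}|^2}{(1+\rho)^2}=-2\ln(1+\rho)-2\sum_{l\ge1}\frac{\rho^l}{l}\cos2lt .$$

By (4),

$$\mathbb E[\psi(G)\ln K]=\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)\frac{\rho^{2D+j}}{2D+j}\ge\frac{e^{-3}}3\ge\frac1{61}.\qquad∎$$

### B.2 The MDP

Define vectors in $\mathbb R^{m-1}$, indexed by pairs $i\le j$, by

$$u_{ii}(x)=x_i^2-\tfrac1n,\quad a_{ii}(w)=nw_i^2,\qquad u_{ij}(x)=x_ix_j,\quad a_{ij}(w)=2nw_iw_j\quad(i<j).$$

Then $\mathbb Eu=0$, $|u_{ij}|<1$, $\|a(w)\|_2^2\le2n^2$, and $G^2=1+a(w)^\top u(x)$.

The sphere has finite partitions into cells of equal measure and arbitrarily small diameter (Leopardi, 2009). For such a partition $X$, let $\bar u$ and $\bar a$ denote cell averages. Then

$$\bar K(w,x)=1+(1-\eta)\,\bar a(w)^\top\bar u(x)\ge\eta$$

is the average of $K$ over a pair of cells. We identify functions of cells with step functions on the sphere. Choose $X$ fine enough that $|\ln\bar K-\ln K|\le10^{-3}$ everywhere.

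Put $\tau=\sqrt{1-\eta}$. There is one *outcome state* for each cell, and there are $2|X|$ *control states*. The actions are the signed coordinate vectors of $\mathbb R^{m-1}$, together with one action $\tau\bar a(w)$ for each cell $w$. The transitions are as follows.

- From an outcome state, move to a uniformly random control state.
- From a control state under action $a$, move to a uniformly random control state with probability $1/2$. Otherwise move to an outcome state, choosing $x$ with probability $(1+a^\top\bar u(x))/|X|$.

The last probabilities are positive and sum to one for every action, so the MDP is ergodic. It satisfies (1) with $\phi(s,a)=\mathbf 1\{s\text{ is a control state}\}\,(1,a)$.

Let $\beta_0$ be uniform on the signed coordinate vectors. In every state, $\beta$ is the equal mixture of $\beta_0$ and the uniform distribution on the remaining actions. There is one target policy $\pi_w$ per cell. In control states it plays $\tau\bar a(w)$ with probability $\tau$ and otherwise follows $\beta$. In outcome states it follows $\beta$.

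Under every policy, the control states have total stationary mass $2/3$, so each has mass $1/|\mathcal S|$. The average of $a^\top\bar u(x)$ under $\beta$ is zero for every $x$. Hence $\mu_\beta$ is uniform, and

$$\mu_{\pi_w}(x)=\bar K(w,x)/|\mathcal S|\qquad\text{on outcome states}.\tag{5}$$

All next-state distributions share a component of mass $1/2$, which gives A1. Also $\|\overline\phi\|_2^2\le2+2n^2\le4m$.

Under $\beta_0$, the second-moment matrix of $\overline\phi$ is block diagonal after reordering, with blocks

$$\begin{pmatrix}2/3&2/3\\2/3&1\end{pmatrix}\qquad\text{and}\qquad\frac{2}{3(m-1)}I.$$

Its least eigenvalue is at least $1/(2m)$. The second-moment matrix is affine in the action distribution used in the control states. Thus we may take $\sigma=1/(4m)$, and the least eigenvalue under $\pi_w$ is at least $(1-\tau)\sigma\ge\eta\sigma/2\ge1/(40mD^2)$. Linear independence follows as well. This proves part 1.

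### B.3 Bounding the KL divergence

Let $\epsilon=c_1D^{-3}$ for a small absolute constant $c_1\le1$. Suppose that $\mathrm{KL}(\mu_{\pi_w}\|\hat\mu_{\pi_w})\le\epsilon$ for every $w$. We show that $k+2\ge cN^{1/4}$.

**The logits have low rank.** On outcome states, set $H(w,x)=\ln(|\mathcal S|\hat\mu_{\pi_w}(x))$. All target policies agree with $\beta$ on these states, and all these states have the same next-state distribution. So $g_{\pi_w}(x)$ equals $f(x,\beta)$ minus a vector independent of $x$. By Lemma 3.1(a), every $H(w,\cdot)$ lies in the span of $1$, $\ln q$ and the coordinates of $f(\cdot,\beta)$. This space does not depend on $w$, and has dimension $k'\le k+2$.

**The logits are close to $\ln K$.** Let $\Delta=H-\ln\bar K$. Equations (3) and (5) give $\mathbb E[\bar K\gamma(\Delta)]\le3\epsilon$, and hence $\mathbb E\gamma(\Delta)\le15D^2\epsilon$. There is an absolute $C$ with $|z|\le10^{-3}+C\gamma(z)$ for all real $z$. Writing $\psi$ for $\psi(G)$, we obtain

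$$\mathbb E\big[|\psi|\,|H-\ln K|\big]\le2\cdot10^{-3}+75CD^3\epsilon\le\tfrac1{200}\tag{6}$$

when $c_1$ is small. The same argument gives $\mathbb E|H-\ln K|\le1$. Since $|\ln K|\le\Gamma+K$, we get $\mathbb E|H|\le\Gamma+2\le3\Gamma$.

**Truncation.** Auerbach's lemma in $L_1$ gives

$$H(w,x)=\sum_{i=1}^{k'}b_i(w)v_i(x),\qquad\mathbb E|v_i|=1,\qquad|b_i(w)|\le\mathbb E_x|H(w,x)|.$$

Put $t=400\Gamma$, and define

$$U=\{w:\mathbb E_x|H(w,x)|\le3\Gamma t\},\qquad Y=\Big\{x:\sum_i|v_i(x)|\le tk'\Big\}.$$

By Markov's inequality, each complement has measure at most $1/t$.

On the support of $\psi$ we have $|\ln K|\le\Gamma$. So the mean of $|\psi\ln K|$, conditional on either $w$ or $x$, is at most $\Gamma$. Lemma B.1 and (6) give

$$\mathbb E[\mathbf 1_U\mathbf 1_Y\psi H]\ge\frac1{61}-\frac{2\Gamma}t-\frac1{200}\ge\frac1{160}.$$

On the other hand, $\|b_i\mathbf 1_U\|_2\le3\Gamma t$ and $\|v_i\mathbf 1_Y\|_2\le\sqrt{tk'}$. Therefore

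$$\frac1{160}\le k'\,\|\Psi\|\cdot3\Gamma t\sqrt{tk'}.$$

It follows that $(k')^3\ge cN/(D^3\Gamma^5)\ge cN/D^4$. Since $n\ge16$, we have $N\ge D^{16}/16!$, so $k'\ge cN^{1/4}$.

Under the hypothesis of part 2, some $w$ therefore has KL divergence greater than $\epsilon$.

### B.4 Bounding the evaluation error

Fix that $w$, and write $\mu=\mu_{\pi_w}$ and $\hat\mu=\hat\mu_{\pi_w}$. Extend $\bar K(w,\cdot)$ by the value one on control states. With $B=2/\epsilon$, define

$$\ell=\ln(\mu/q),\qquad\ell'=\ln\min\{\bar K,B\}-\ln(|\mathcal S|q).$$

The difference $\ell-\ell'$ vanishes on control states and lies in $[0,\bar K/B]$ on outcome states. Jensen's inequality gives $\mathbb E_x\bar K^2\le3$, so $\mu(\ell-\ell')\le1/B$. By Lemma 3.1(b),

$$\epsilon\le(\mu-\hat\mu)(\ell)\le(\mu-\hat\mu)(\ell')+\epsilon/2.$$

The values of $\ell'$ lie in an interval of length $\ln(B/\eta)+2\Lambda(q)\le C(\ln D+\Lambda(q))$. Shifting and rescaling $\ell'$ into $[0,1]$ gives a reward with the claimed error. ∎

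**Remark 3 (Kernels).** Let $q$ be uniform, and let $f$ have any dimension, with $\|f\|_2\le1$. Write $\hat\mu_{\pi_w}\propto\exp\langle\theta_w,g_{\pi_w}\rangle$, and suppose that all the KL divergences are at most $\epsilon$. Since $\psi$ has mean zero for each $w$, (6) gives $1/100\le\mathbb E[\psi H]\le\|\Psi\|\max_w\|\theta_w\|_2$. Some parameter vector therefore has norm at least $c\sqrt{N/D^3}$.

## C Proof of Theorem 3.4 (upper bound)

### C.1 Preliminaries

Index rows by $w$ and columns by $s$. Call a matrix a *product* if it has the form $a(w)b(s)$ with $a,b\ge0$. For a product $\lambda$, write $\lambda(h)=\sum_{w,s}\lambda(w,s)h(w,s)$ and $\lambda(R)=\lambda(\mathbf 1_R)$. A *rectangle* is a set of rows times a set of columns. Put $\alpha=1/(64\sqrt d)$.

**Lemma C.1.** Let $K\ge0$ have rank at most $d$, and let $\lambda$ be a product. There is a random product $Z$ such that $\mathbb EZ=e^{-K}$ on the support of $\lambda$, and

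$$\mathbb E\,\lambda(Z^{1+\alpha}e^{K})\le3\,\lambda(e^{K/2}).$$

*Proof.* We may assume $\lambda\ne0$. Its support is a rectangle, which we first partition.

Let $R$ be a nonempty rectangle in the support, and put $F_R^2=\lambda(\mathbf 1_RK^2)/\lambda(R)$. Take the singular value decomposition $K=\sum_{i\le d}\sigma_iu_i(w)v_i(s)$ on $R$, with respect to the normalized row and column weights. Set $x_w=(\sqrt{\sigma_i}u_i(w))_i$ and $y_s=(\sqrt{\sigma_i}v_i(s))_i$. Then $K(w,s)=\langle x_w,y_s\rangle$. The weighted means of $\|x_w\|^2$ and $\|y_s\|^2$ both equal $\sum_i\sigma_i\le\sqrt dF_R$.

Let the *core* $R^\circ$ be the subrectangle on which both squared norms are at most $8\sqrt dF_R$. By Markov's inequality, $R\setminus R^\circ$ has weight at most $\lambda(R)/4$. It is a disjoint union of at most two rectangles. Start from the whole support and recurse on these remainders.

The recursion ends because each core is nonempty, and the cores partition the support. At depth $j\ge0$ there are at most $2^j$ rectangles. They are disjoint and have total weight at most $4^{-j}\lambda(1)$.

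Now select at most one rectangle, giving each rectangle at depth $j$ probability $p_j=4^{-j}/2$. These probabilities sum to at most one. If none is selected, put $Z=0$. If $R$ is selected at depth $j$, draw a standard Gaussian vector $\zeta$ and put

$$Z(w,s)=p_j^{-1}\mathbf 1_{R^\circ}(w,s)\,T(w,s),\qquad T(w,s)=e^{\langle\zeta,x_w\rangle-\|x_w\|^2/2}\,e^{-\langle\zeta,y_s\rangle-\|y_s\|^2/2}.$$

This is a product. Since $\mathbb ET=e^{-K}$ on $R$ and the cores partition the support, $\mathbb EZ=e^{-K}$ there.

On $R^\circ$, nonnegativity of $K$ gives $\|x_w-y_s\|^2\le16\sqrt dF_R$. Hence

$$\mathbb ET^{1+\alpha}=\exp\Big(\tfrac{\alpha(1+\alpha)}2\|x_w-y_s\|^2-(1+\alpha)K\Big)\le e^{F_R/4-K}.$$

So $R$ contributes at most $p_j^{-\alpha}\lambda(R)e^{F_R/4}$ to $\mathbb E\lambda(Z^{1+\alpha}e^K)$.

The function $z\mapsto\cosh(\sqrt z/2)$ is convex on $[0,\infty)$. Jensen's inequality and $K\ge0$ give

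$$e^{F_R/2}\le2\cosh(F_R/2)\le2\lambda(\mathbf 1_Re^{K/2})/\lambda(R).$$

By Cauchy–Schwarz, and since $\lambda(1)\le\lambda(e^{K/2})$,

$$\sum_{R\text{ at depth }j}\lambda(R)e^{F_R/4}\le\sum_{R\text{ at depth }j}\sqrt{2\lambda(R)\lambda(\mathbf 1_Re^{K/2})}\le\sqrt2\,2^{-j}\lambda(e^{K/2}).$$

Finally, $\sum_j\sqrt2\,2^{-j}p_j^{-\alpha}=\sqrt2\,2^\alpha/(1-4^\alpha/2)<3$, because $\alpha\le1/64$. ∎

The factor two between the exponents in Lemma C.1 lets us double the scale of $K$ at each application.

**Lemma C.2.** Let $K$ have rank at most $d$ and entries in $[0,B]$, where $B\ge1$. For every product probability distribution $\lambda$, there is a random product $Z$ with $\mathbb EZ=e^{-K}$ on the support of $\lambda$ and $\mathbb E\lambda(Z^{1+\alpha})\le32B^2$.

*Proof.* Let $J$ be least with $2^J-1\ge B$, so that $2^J\le4B$. Put $K_j=2^{j-1}K/(2^J-1)$ for $0\le j\le J$. Then $K_1+\dots+K_J=K$ and $K_0\le1/2$.

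Start with $\lambda_0=\lambda$. Given the past, draw $Z_j$ by applying Lemma C.1 to $K_j$ and $\lambda_{j-1}$. Set $\lambda_j=\lambda_{j-1}Z_j^{1+\alpha}$, which is again a product. These conditional laws are measurable: they are determined by the Gram matrices of the vectors $x_w,y_s$, which are continuous in the weights on each fixed rectangle.

Let $Z=Z_1\cdots Z_J$. At an entry in the support of $\lambda$, either $Z_1\cdots Z_{j-1}=0$, or the conditional mean of $Z_j$ is $e^{-K_j}$. Thus $\mathbb EZ=e^{-K}$.

Since $K_j/2=K_{j-1}$, Lemma C.1 gives $\mathbb E\lambda_j(e^{K_j})\le3\,\mathbb E\lambda_{j-1}(e^{K_{j-1}})$. Therefore

$$\mathbb E\lambda(Z^{1+\alpha})\le\mathbb E\lambda_J(e^{K_J})\le3^Je^{1/2}\le32B^2.\qquad∎$$

### C.2 Proof of Lemma 3.3

We use the identity $\ln z=\int_0^\infty(e^{-u}-e^{-uz})\,du/u$. For $z\in[\delta,1/\delta]$, we have $|e^{-u}-e^{-uz}|\le\min\{u/\delta,e^{-u\delta}\}$. Define

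$$A=\int_{\delta^3}^{\delta^{-3}}e^{-u}\frac{du}u,\qquad L=A-\int_{\delta^3}^{\delta^{-3}}e^{-uK}\frac{du}u.$$

Then $|L-\ln K|\le2\delta^2$ entrywise, and $e^A\le3\delta^{-3}$.

Draw $u$ with density proportional to $1/u$ on $[\delta^3,\delta^{-3}]$. Then draw $Z$ from Lemma C.2 for the matrix $uK$, with $B=\delta^{-4}$. On the support of $\lambda$, we have $L=A-6\ln(1/\delta)\,\mathbb EZ$ and $\mathbb EZ\le1$. Moreover, $\mathbb E\lambda(Z^{1+\alpha})\le32\delta^{-8}$.

Let $\bar Z$ be the average of $M$ independent copies of $Z$. Split each entry according to whether it exceeds $\sqrt M$. The part at most $\sqrt M$ has variance at most $\sqrt M$. The other part has mean at most $M^{-\alpha/2}\mathbb EZ^{1+\alpha}$. Hence

$$\mathbb E\lambda(|\bar Z-\mathbb EZ|)\le M^{-1/4}+64\delta^{-8}M^{-\alpha/2}\le65\delta^{-8}M^{-\alpha/2}.$$

Take $M=\lceil\delta^{-44/\alpha}\rceil$ and $H=A-6\ln(1/\delta)\bar Z$. This matrix has rank at most $M+1\le\delta^{-C\sqrt d}$. Since $390\ln(1/\delta)\le\delta^{-10}$, some realization satisfies $\lambda(|H-L|)\le\delta^4$.

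Both $H$ and $L$ are at most $A$, because $\bar Z$ and $e^{-uK}$ are nonnegative. So $|e^H-e^L|\le e^A|H-L|$, and

$$\lambda(|e^H-K|)\le3\delta+\delta^{-1}(e^{2\delta^2}-1)\le6\delta,\qquad\lambda(K|H-\ln K|)\le\delta^{-1}(\delta^4+2\delta^2)\le3\delta.$$

The identity $K\gamma(H-\ln K)=e^H-K-K(H-\ln K)$ completes the proof. ∎

### C.3 Constructing the features

Put $\delta=\varepsilon^2/(38m)$.

**A reference distribution.** By (1), the stationary distributions span a space of dimension $d\le m+1$. From the closure of the set of stationary distributions, choose $\mu_1,\dots,\mu_d$ with maximal absolute determinant in that space. By Cramer's rule, each $\mu_\pi$ is a linear combination of them with coefficients in $[-1,1]$. Let $\nu=\frac1d\sum_i\mu_i$. Then $\mu_\pi\le d\nu$, and in particular $\nu$ is positive.

**A finite set of policies.** Divide $[-1,1]^d$ into $\lceil2d/\delta\rceil^d$ cubes of side at most $\delta/d$. From each cube that contains the coefficient vector of a policy, choose one such policy. Call the resulting set $W$. For every $\pi$ there is a $w\in W$ with $|\mu_\pi-\mu_w|\le\delta\nu$ pointwise. The matrix

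$$K(w,s)=\mu_w(s)/\nu(s)+\delta$$

has rank at most $d$ and entries in $[\delta,1/\delta]$.

**Covering all rows.** Apply Lemma 3.3 with uniform row weights and column weights $\nu$. By Markov's inequality, at least half of the rows satisfy

$$\nu\big(K_w\,\gamma(H_w-\ln K_w)\big)\le18\delta.\tag{7}$$

Remove these rows and repeat on the rest. After at most $1+\log_2|W|$ rounds, every $w$ has a function $H_w$ satisfying (7).

Let $f$ consist of $\phi$, the function $\ln(\nu/q)$, and a basis for the span of all the $H_w$. Its dimension is at most

$$m+1+(1+\log_2|W|)\,\delta^{-C\sqrt d}\le(2m/\varepsilon)^{C\sqrt m}.$$

**Bounding the error.** Fix $\pi$ and a corresponding $w$. Put $p=\mu_\pi/\nu$ and $\Delta=H_w-\ln K_w$. Then $p\le K_w$ and $\nu(K_w-p)=\delta$.

By Lemma 3.1(c), the distribution proportional to $\nu e^{H_w}$ is admissible in Lemma 3.1(a). Using $\ln z\le z-1$, and then $e^z\le2\gamma(z)+2$, we get

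$$\begin{aligned}
\mathrm{KL}(\mu_\pi\|\hat\mu_\pi)&\le\nu\big(p(\ln p-H_w)\big)+\ln\nu(e^{H_w})\\
&\le\nu\big(-p\Delta+K_we^\Delta-p\big)\\
&=\nu\big(p\gamma(\Delta)\big)+\nu\big((K_w-p)e^\Delta\big)\\
&\le2\nu\big(K_w\gamma(\Delta)\big)+2\delta\ \le\ 38\delta\ \le\ \varepsilon^2 .
\end{aligned}$$

Pinsker's inequality gives $\mathrm{err}(\pi)\le\varepsilon$. ∎
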